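\documentclass{llncs}

\usepackage{amsmath,amssymb}

\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\mom}[1]{\langle #1\rangle}

\spnewtheorem{algorithm}{Algorithm}{\bfseries}{\rmfamily}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{\bf Supporting GENP with Oversampled Random Multipliers and Local Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that a Gaussian multiplier with $p$ extra rows, followed by orthogonal transformations of nearby rows, keeps the growth of the spectral norm in Gaussian elimination with no pivoting within $O(n/p)$. This holds for every nonsingular $n\times n$ input, with probability at least $1-ne^{-p}$. Sparse multipliers then give growth $O(1/\epsilon)$ at the total cost of $(\frac23+\epsilon)n^3$ flops. The trade-off is optimal for banded transformations, and optimal up to a logarithmic factor for arbitrary plane rotations and interchanges.
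\end{abstract}

\section{Introduction}\label{sintro}

Gaussian elimination with no pivoting (hereafter {\em GENP}) never searches a column and never interchanges rows, but a single ill conditioned leading block can ruin its output. Pan, Qian and Yan \cite{PQY13} proved that a Gaussian random multiplier is likely to rid a well conditioned $n\times n$ matrix $A$ of such blocks (cf.\ also \cite{PQY15}, \cite{PZ17}). Summed over all leading blocks, these estimates bound their condition numbers by order of $n^2\kappa(A)/\delta$ with probability $1-\delta$. Demmel, Grigori and Rusciano \cite{DGR23} bounded the growth factor independently of $\kappa(A)$ by using two Haar orthogonal multipliers. The sharpest results known to us are due to Urschel \cite{U26}. With one Haar multiplier the growth factor is at most $14n^{3/2}\sqrt{\log(en)}/\delta$ with probability $1-\delta$, and no orthogonal multiplier chosen independently of the input can lower the exponent $3/2$. He also bounds the growth factor of partial pivoting on Gaussian matrices by $n^{1/2+o(1)}$.

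We pass this barrier by letting a small part of the multiplier depend on the input. Our multiplier is a product $QF$, where $F$ is Gaussian of size $(n+p)\times n$ and $Q$ is a band matrix of bandwidth $O(p)$ with orthonormal rows. The matrix $Q$ is computed during the elimination from the $3p\times 2p$ corner of the active matrix, at the overall cost of $O(pn^2)$ flops. There is still no search and no interchange, and the flow of data is fixed in advance.

Apart from a factor $(n/\delta)^{16/p}$, which is bounded for $p\ge\log(n/\delta)$, we replace $n^2/\delta$ by $n/p$ in the condition estimate and $n^{3/2}\sqrt{\log n}/\delta$ by $\sqrt n$ in the estimate for the growth factor. We also bound the norms of all Schur complements by order of $(n/p)\|A\|$ (Theorem \ref{thmain}). For large $p$ the two bounds of order $n/p$ hold for sparse $F$ as well. Thus they become independent of the dimension at a cost arbitrarily close to the $\frac23n^3$ flops of GENP, preprocessing included (Corollary \ref{cocost}). Householder QR factorization takes $\frac43n^3$ flops.

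Section \ref{slower} shows that the order $n/p$ is the best possible for our bandwidth. It also shows that $O(pn)$ plane rotations in any planes can gain at most a logarithmic factor, and that no choice of row and column interchanges gets below $n/\log n$ on a typical orthogonal matrix.

Oversampling is a standard device of low-rank approximation \cite{HMT11}, and rectangular pivot blocks serve that purpose in \cite{DGR23}. Small orthogonal factorizations have entered block elimination in other ways: as alternatives to LU steps \cite{FHL15}, for selecting pivot rows \cite{KDGG13}, and for modifying pivot blocks \cite{LLD23}. To our knowledge the algorithm and the bounds below are new. Like the estimates of \cite{PQY13} and \cite{U26}, ours refer to the factors computed in exact arithmetic.

\section{Some definitions and basic results}\label{sdef}

All matrices are real. We write $x\lesssim y$ or $y\gtrsim x$ if $x\le Cy$ for an absolute constant $C$.

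\subsection{Blocks, norms, and random matrices}

As in \cite{PQY13}, $W_{k,l}$ is the leading $k\times l$ block of a matrix $W$, and $W^+$ is the Moore--Penrose pseudo-inverse. $\|W\|$, $\|W\|_F$ and $\|W\|_{\max}$ are the spectral norm, the Frobenius norm and the largest modulus of an entry. $\smin(W)$ is the $\min\{k,l\}$th largest singular value of a $k\times l$ matrix, and $\kappa(W)=\|W\|\,\|W^{-1}\|$. A {\em standard Gaussian} matrix has independent $N(0,1)$ entries. A {\em Haar} matrix is uniformly distributed on the orthogonal group. $\chi_d$ denotes the length of a standard Gaussian vector in $\mathbb R^d$.

\subsection{GENP and block Gaussian elimination}

For an $n\times n$ matrix $W$, let $S_m(W)$ be the Schur complement of $W_{m,m}$, that is, the active matrix after $m$ steps of GENP. Let $W=LU$ be the output of GENP, with $L$ unit lower triangular. Write
$$N_-(W)=\max_{1\le m\le n}\|(W_{m,m})^{-1}\|,\qquad
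g(W)=\max\{\|L\|_{\max},\ \|U\|_{\max}/\|W\|_{\max}\},$$
with $N_-(W)=\infty$ if a leading block is singular. The first quantity measures the safety of elimination in \cite{PQY13}. The second is the growth factor of \cite{U26}.

For any block sizes, a pivot block of block Gaussian elimination is a leading block of some $S_m(W)$, and its inverse is a trailing block of some $(W_{l,l})^{-1}$. So our bounds on $N_-$ and $S_m$ cover that algorithm too.

\begin{fact}\label{fatri}
Let $R$ be nonsingular and upper triangular. Then $(WR)_{m,m}=W_{m,m}R_{m,m}$ and $WR=L(UR)$. Moreover $S_m(WR)$ equals $S_m(W)$ times a trailing block of $R$.
\end{fact}

\begin{fact}\label{faorth}
If $W$ is orthogonal, $0<m<n$, and $W_{m,m}$ is nonsingular, then $\|S_m(W)\|=\|(W_{m,m})^{-1}\|$.
\end{fact}
\begin{proof}
$S_m(W)^{-1}$ is the trailing block of $W^{-1}=W^T$. Both diagonal blocks of $W$ have the smallest singular value $(1-\|W'\|^2)^{1/2}$, where $W'$ is the northeastern block. \qed
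\end{proof}

\section{GENP with local rotations (deterministic estimates)}\label{sdet}

Hereafter $p\ge4$ is an integer and $b=2p$ divides $n$. To ensure divisibility one can replace $A$ by $\diag(A,\alpha I)$, where $I$ has order less than $b$ and $\alpha$ is the length of a column of $A$. This changes neither $\|A\|$ nor $\|A^{-1}\|$.

\begin{algorithm}\label{alg}
The input is an $(n+p)\times n$ matrix $Y$. For $k=0,b,\dots,n-b$ perform the following stage. At its start $k$ columns have been eliminated. Let $S'$ consist of the first $p$ rows and $S''$ of the last $2p$ rows of the leading $3p\times2p$ block of the active matrix.
\begin{enumerate}
\item Multiply rows $k+p+1,\dots,k+3p$ by a $b\times b$ orthogonal matrix whose first $p$ rows span the image under $S''$ of the null space of $S'$.
\item Multiply rows $k+1,\dots,k+b$ by a $b\times b$ orthogonal matrix that makes the leading $b\times b$ block of the active matrix upper triangular.
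\item Perform $b$ steps of GENP.
\end{enumerate}
At the end discard the last $p$ rows.
\end{algorithm}

Steps 1 and 2 act only on rows that have not served as pivot rows. Therefore, if we also apply them to the stored elimination multipliers, the algorithm outputs the GENP factorization $QY=LU$. Here $Q$ consists of the first $n$ rows of the product of all the orthogonal transformations.

Let $Q_{[k]}$ consist of rows $k+1,\dots,k+b$ of $Q$. Let $E_k$ consist of the columns of $I_{n+p}$ with indices in $(k-p,k+3p]$. The transformations of Step 1 act on disjoint sets of rows, and so do those of Step 2. Hence
\begin{equation}\label{eqband}
Q_{[k]}=Q_{[k]}E_kE_k^T,
\end{equation}
and the $(i,j)$ entry of $Q$ vanishes for $|i-j|\ge3p$.

Steps 1 and 2 take three QR factorizations of order at most $b$ and two products of $b\times b$ and $b\times n$ matrices. So the algorithm uses $\frac23n^3+O(pn^2)$ flops. The $n/p$ orthogonal matrices can be chosen with determinant 1, and then they amount to fewer than $2pn$ plane rotations.

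Call $Y$ {\em regular} if the blocks $Y_{k-p,k}$ and $Y_{k+p,k}$ have full rank for $k=b,2b,\dots,n$. For such $k$ write
$$Y_{k+p,k}=\begin{pmatrix}Y_0\\ Y_1\end{pmatrix},\qquad Y_0=Y_{k-p,k},\qquad Z=Y_1V,$$
where the columns of the $k\times p$ matrix $V$ form an orthonormal basis of the null space of $Y_0$. For regular $Y$ the $2p\times p$ matrix $Z$ has full rank. Split a vector ${\bf z}\in\mathbb R^{n+p}$ into parts ${\bf z}_0,{\bf z}_1,{\bf z}_2$ of dimensions $k-p$, $2p$, $n-k$, and define the matrices $M_k$ and $P_k$ by
\begin{equation}\label{eqM}
M_k{\bf z}=Y_0^+{\bf z}_0+VZ^+({\bf z}_1-Y_1Y_0^+{\bf z}_0),\qquad P_k=Y_{n+p,k}M_k.
\end{equation}
Also set $M_0=0$ and $P_0=0$. The vector ${\bf x}=M_k{\bf z}$ is the unique solution of
\begin{equation}\label{eqls}
Y_0{\bf x}={\bf z}_0,\qquad Z^T({\bf z}_1-Y_1{\bf x})={\bf 0}.
\end{equation}
Formula (\ref{eqM}) does not involve the transformations made at earlier stages. Together with the next lemma, this is why growth does not accumulate from stage to stage.

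\begin{lemma}\label{leM}
Algorithm \ref{alg} runs to completion on a regular matrix $Y$, and $((QY)_{k,k})^{-1}Q_{k,n+p}=M_k$ for $k=b,2b,\dots,n$.
\end{lemma}
\begin{proof}
Use induction on $k$, and consider the stage that starts with $k-b$ columns eliminated. So far only the first $k-p$ rows have been mixed, and this preserves the null space of $Y_0$. By block elimination, taking the last $b$ coordinates maps that null space bijectively onto the null space of $S'$, and it turns the action of $Y_1$ into that of $S''$. Hence the image in Step 1 is the range of $Z$ and has dimension $p$.

Step 2 only mixes rows among the first $k$, and later stages leave these rows alone. So the rows of $Q_{k,n+p}$ span $\mathbb R^{k-p}\oplus{\rm range}(Z)\oplus\{{\bf 0}\}$. Consequently the system $(QY)_{k,k}{\bf x}=Q_{k,n+p}{\bf z}$ is equivalent to (\ref{eqls}). This proves that $(QY)_{k,k}$ is nonsingular and gives the formula. The triangular block produced by Step 2 is then nonsingular, and so Step 3 meets no zero pivot. \qed
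\end{proof}

\begin{theorem}\label{thdet}
Let $Y$ be regular, $QY=LU$, and $k,l\in\{0,b,\dots,n-b\}$. Let $k<m\le k+b$, $l<i\le l+b$, and ${\bf v}\in\mathbb R^n$. Then

(i) $\|((QY)_{m,m})^{-1}\|\le\|M_k\|+\|M_{k+b}E_k\|\,\|E_k^T(I-P_k)\|$,

(ii) the $(i,m)$ entry of $L$ has modulus at most $\|E_l^TP_{k+b}E_k\|$, and

(iii) the $m$th entry of $U{\bf v}$ has modulus at most $\|E_k^T(I-P_k)Y{\bf v}\|$.
\end{theorem}
\begin{proof}
By Step 2 the $b\times b$ diagonal blocks of $L$ are identity matrices. Let $J=\{k+1,\dots,k+b\}$. The rows $J$ of $L^{-1}$ therefore form the matrix
$$\big(-Q_{[k]}Y_{n+p,k}((QY)_{k,k})^{-1}~\big|~I_b~\big|~O\big).$$
The columns $J$ of $U^{-1}$ are the last $b$ columns of $((QY)_{k+b,k+b})^{-1}$, padded with zeros. By Lemma \ref{leM}, the rows $J$ of $L^{-1}Q$ form $Q_{[k]}(I-P_k)$, and the columns $J$ of $U^{-1}$ form $M_{k+b}Q_{[k]}^T$, padded with zeros. Now parts (ii) and (iii) follow from (\ref{eqband}), $L=QYU^{-1}$ and $U=L^{-1}QY$.

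Up to padding, $((QY)_{m,m})^{-1}$ is the sum over $j\le m$ of the products of column $j$ of $U^{-1}$ and row $j$ of $L^{-1}$. The terms with $j\le k$ sum to $((QY)_{k,k})^{-1}$, whose norm is $\|M_k\|$. The other terms sum to the product of some of the columns $J$ of $U^{-1}$ and some of the rows $J$ of $L^{-1}$. Apply (\ref{eqband}) and $QQ^T=I$ to obtain part (i). \qed
\end{proof}

\begin{remark}\label{retri}
Let $R$ be nonsingular and upper triangular. By Fact \ref{fatri}, replacing $Y$ by $YR$ changes neither the subspace in Step 1 nor the requirement in Step 2. So a matrix $Q$ produced for $YR$ is also a valid output for $Y$, and Theorem \ref{thdet} applies to it.
\end{remark}

\section{Benefits of using oversampled random multipliers}\label{sgauss}

We first estimate some moments of Gaussian matrices. Section \ref{ssmain} applies the estimates to Algorithm \ref{alg}, and Section \ref{sssparse} extends them to sparse multipliers.

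\subsection{Gaussian matrices and the moments of their pseudo-inverses}

Write $q=p/2\ge2$ and $\mom{\xi}=(\E|\xi|^q)^{1/q}$ for a random variable $\xi$. For a matrix $T$ write $\nu(T)=\|T\|_F+\sqrt p\,\|T\|$. Appendix \ref{achi} lists the properties of $\chi_d$ that we use.

\begin{fact}\label{fachev}
Let $\Gamma$ be standard Gaussian with $d$ rows and let $T$ be fixed. Then $\mom{\|\Gamma T\|}\lesssim\|T\|_F+\sqrt{d+p}\,\|T\|$. In particular $\mom{\|\Gamma T\|}\lesssim\nu(T)$ for $d\le4p$.
\end{fact}
\begin{proof}
We have $\E\|\Gamma T\|\le\|T\|_F+\sqrt d\,\|T\|$ by \cite[Proposition 10.1]{HMT11}. The function $\Gamma\mapsto\|\Gamma T\|$ has Lipschitz constant $\|T\|$, and so it exceeds its mean by $t\|T\|$ with probability at most $e^{-t^2/2}$ \cite[Proposition 10.3]{HMT11}. \qed
\end{proof}

The next proof tests an inverse against an independent Gaussian vector, a device used in \cite{SST06}.

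\begin{lemma}\label{lepinv}
Let $G$ be a standard Gaussian $m\times(m+p)$ matrix. Let a fixed matrix $E$ have at most $d$ columns, which are orthonormal, and let $d\ge p$. Then $\mom{\nu(G^+E)}\lesssim\sqrt{d/p}$.
\end{lemma}
\begin{proof}
The length of the first column of $G^+$ is the reciprocal of the distance from the first row of $G$ to the span of the other rows. By orthogonal invariance, $\|G^+{\bf u}\|$ is therefore distributed as $\|{\bf u}\|/\chi_{p+1}$ for every fixed ${\bf u}$, and so $\mom{\|G^+{\bf u}\|}\lesssim\|{\bf u}\|/\sqrt p$. Minkowski's inequality with exponent $q/2$, applied to the squared lengths of the columns, gives $\mom{\|G^+E\|_F}\lesssim\sqrt{d/p}$.

Next let ${\bf u}$ be an independent standard Gaussian vector. Then $\|G^+E{\bf u}\|\ge\|G^+E\|\,|\gamma|$, where $\gamma$ is the component of ${\bf u}$ along a top right singular vector of $G^+E$. The variable $\gamma$ is standard Gaussian and independent of $G$. Hence
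$$\sqrt p\,\mom{\|G^+E\|}\lesssim\mom{\|G^+E{\bf u}\|}\lesssim\mom{\|{\bf u}\|}/\sqrt p\lesssim\sqrt{d/p}.$$
Add the two estimates. \qed
\end{proof}

\begin{lemma}\label{lemom}
Let $\sqrt n\,Y$ be a standard Gaussian $(n+p)\times n$ matrix, $k\in\{0,b,\dots,n\}$, and $l\in\{0,b,\dots,n-b\}$. Let $E$ consist of $d\ge p$ columns of $I_{n+p}$, and let ${\bf v}$ be a fixed unit vector. Then
$$\mom{\|M_kE\|}\lesssim\frac{\sqrt{nd}}p,\qquad
\mom{\|E_l^TP_kE\|}\lesssim\sqrt{\frac dp},\qquad
\mom{\|E_l^T(I-P_k)Y{\bf v}\|}\lesssim1.$$
\end{lemma}
\begin{proof}
$Y$ is regular with probability 1. The first two bounds are trivial for $k=0$. For $k>0$ let $E'$ consist of the first $k-p$ rows of $E$ and $E''$ of its next $2p$ rows. Write $T=Y_0^+E'$. By (\ref{eqM}),
$$M_kE=T+VZ^+(E''-Y_1T).$$
The nonzero columns of $E'$ are orthonormal, and so $\mom{\nu(T)}\lesssim\sqrt{nd/p}$ by Lemma \ref{lepinv}. Since $Y_1$ is independent of $T$, Fact \ref{fachev} gives $\mom{\|Y_1T\|}\lesssim\sqrt{d/p}$.

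Choose $V$ as a function of $Y_0$. Then $\sqrt n\,Z$ is standard Gaussian, and it is independent of the pair $(Y_0,Y_1T)$ because $V^TT=O$. Lemma \ref{lepinv}, applied to $\sqrt n\,Z^T$, gives $\mom{\nu(Z^+)}\lesssim\sqrt n$. Therefore
\begin{equation}\label{eqnu}
\mom{\nu(M_kE)}\le\mom{\nu(T)}+\mom{\nu(Z^+)}\,\mom{1+\|Y_1T\|}\lesssim\sqrt{nd/p},
\end{equation}
which implies the first bound.

The first $k-p$ rows of $P_kE$ form $E'$. The next $2p$ rows form the matrix $(I-ZZ^+)Y_1T+ZZ^+E''$, of norm at most $\|Y_1T\|+1$. Among the remaining rows, $E_l^T$ selects at most $4p$. They form a product $\Gamma M_kE/\sqrt n$, where $\Gamma$ is standard Gaussian and independent of $M_k$. So Fact \ref{fachev} and (\ref{eqnu}) give the second bound.

Finally, $(I-P_k)Y_{n+p,k}=O$, and $P_k$ depends only on the first $k$ columns of $Y$. Hence $(I-P_k)Y{\bf v}=\theta(I-P_k){\bf g}/\sqrt n$, where $0\le\theta\le1$ and ${\bf g}$ is a standard Gaussian vector independent of $P_k$. The matrix $E_l^T(I-P_k)$ has rank at most $4p$. The second bound with $E=I$ thus gives $\mom{\nu(E_l^T(I-P_k))}\lesssim\sqrt p\sqrt{n/p}=\sqrt n$. Apply Fact \ref{fachev} with $\Gamma={\bf g}^T$. \qed
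\end{proof}

\subsection{Supporting GENP with Gaussian multipliers and local rotations}\label{ssmain}

\begin{theorem}\label{thmain}
Let $A$ be any nonsingular $n\times n$ matrix, let $p\ge4$, and let $2p$ divide $n$. Let $\sqrt n\,F$ be a standard Gaussian $(n+p)\times n$ matrix. Apply Algorithm \ref{alg} to $FA$, and so GENP to $W=QFA$. For $0<\delta<1$ write $\tau=(n/\delta)^{16/p}$. Then with probability at least $1-\delta$,

(i) $\|F\|\,N_-(W)\lesssim\tau\,(n/p)\,\|A^{-1}\|$, and hence $\kappa(W_{m,m})\lesssim\tau\,(n/p)\,\kappa(A)$ for all $m$,

(ii) $\|S_m(W)\|\lesssim\tau\,(n/p)\,\|A\|$ for all $m$, and

(iii) $g(W)\lesssim\tau\sqrt n$.

\noindent In particular these bounds hold without the factor $\tau$ with probability at least $1-ne^{-p}$.
\end{theorem}
\begin{proof}
Let $A=XR$ be a QR factorization and write $Y=FX$. Then $\sqrt n\,Y$ is standard Gaussian and $W=QYR$. By Remark \ref{retri}, Theorem \ref{thdet} applies to $QY=LU$. Write column $j$ of $R$ as $\alpha_j{\bf v}_j$, where $\alpha_j>0$ and $\|{\bf v}_j\|=1$, and let $\alpha_h$ be the largest of the $\alpha_j$.

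Let $k,l$ range over $\{0,b,\dots,n-b\}$ and $j$ over $\{1,\dots,n\}$. By Lemma \ref{lemom}, Fact \ref{fachev} and Appendix \ref{achi},
\begin{gather}
\mom{\|M_k\|}\lesssim\frac np,\qquad
\mom{\|M_{k+b}E_k\|}\lesssim\sqrt{\frac np},\qquad
\mom{\|E_k^T(I-P_k)\|}\lesssim\sqrt{\frac np},\label{eqthree}\\
\mom{\|E_l^TP_{k+b}E_k\|}\lesssim1,\qquad
\mom{\|E_k^T(I-P_k)Y{\bf v}_j\|}\lesssim1,\notag\\
\mom{\|F\|}\lesssim1,\qquad
\mom{1/\|Y_{n-p,n}{\bf v}_h\|}\lesssim1.\notag
\end{gather}
These are at most $3n^2$ random variables. Set $t=(3n^2/\delta)^{1/q}$, so that $t^4\lesssim\tau$. By Markov's inequality, with probability at least $1-\delta$ each of these variables $\xi$ is at most $t\mom\xi$. Assume this event.

Theorem \ref{thdet}(i) gives $N_-(QY)\lesssim t^2n/p$. By Fact \ref{fatri}, $N_-(W)\le N_-(QY)\|A^{-1}\|$, and part (i) follows. The same fact gives
\begin{equation}\label{eqschur}
\|S_m(W)\|\le\|S_m(QY)\|\,\|A\|\le\big(\|F\|+\|F\|^2N_-(QY)\big)\|A\|,
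\end{equation}
which proves part (ii).

The triangular factors of $W$ are $L$ and $UR$. Parts (ii) and (iii) of Theorem \ref{thdet} give $\|L\|_{\max}\lesssim t$ and $\|UR\|_{\max}\lesssim t\alpha_h$. By the proof of Lemma \ref{leM}, the row space of $Q$ contains the first $n-p$ coordinate vectors. Therefore
$$\sqrt n\,\|W\|_{\max}\ge\alpha_h\|QY{\bf v}_h\|\ge\alpha_h\|Y_{n-p,n}{\bf v}_h\|\gtrsim\alpha_h/t,$$
and part (iii) follows. For the last claim take $\delta=ne^{-p}$ if this is less than 1. Then $\tau=e^{16}$. \qed
\end{proof}

A system $A{\bf x}={\bf c}$ is now solved as $W{\bf x}=QF{\bf c}$. One can also make the multiplier $QF$ orthogonal.

\begin{corollary}\label{cohaar}
Let $F$ be an $n\times n$ Haar matrix. Apply Algorithm \ref{alg} to $FA$, omitting Step 1 of the last stage and discarding no rows. Then $QF$ is orthogonal, and bounds (i) and (ii) of Theorem \ref{thmain} hold with probability at least $1-\delta$.
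\end{corollary}
\begin{proof}
Represent the Haar matrix $FX$ as $Y_{n,n}T^{-1}$, where $\sqrt n\,Y$ is standard Gaussian of size $(n+p)\times n$ and $T$ is the triangular QR factor of $Y_{n,n}$ with positive diagonal. Then $\|T\|\le\|Y\|$. The transformations of all stages but the last depend only on the first $n-p$ rows, and by Remark \ref{retri} they are valid for $Y$. So the preceding proof gives $\|((QFX)_{m,m})^{-1}\|\lesssim t^3n/p$ for $m\le n-b$.

By Fact \ref{faorth}, the same bound holds for $\|S_m(QFX)\|$. The matrix $S_{n-b}(QFX)$ is upper triangular, and so the later Schur complements are its trailing blocks. Use Fact \ref{faorth} again to extend both bounds to all $m$, and then apply Fact \ref{fatri}. \qed
\end{proof}

\subsection{Sparse random multipliers}\label{sssparse}

Multiplication by a dense matrix $F$ costs more than the elimination. For $1\le s\le n$ call an $(n+p)\times n$ matrix an {\em $s$-sparse sign matrix} if its entries are independent, take each of the values $\pm1/\sqrt s$ with probability $s/(2n)$, and vanish otherwise. We transfer our estimates to such matrices by means of the universality theorem of Brailovskaya and van Handel, stated as Theorem \ref{thuniv} in the Appendix. That theorem was applied to sparse subspace embeddings in \cite{CDDR24}.

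\begin{theorem}\label{thsparse}
There is an absolute constant $C_0$ with the following property. Let $A$, $p$ and $\delta$ be as in Theorem \ref{thmain}, and let $F$ be an $s$-sparse sign matrix with
$$C_0(n/p)^{42}\log^4(n/\delta)\le s\le n.$$
Then with probability at least $1-\delta$ the matrix $F$ has at most $3sn$ nonzero entries, Algorithm \ref{alg} runs to completion on $FA$, and bounds (i) and (ii) of Theorem \ref{thmain} hold without the factor $\tau$.
\end{theorem}
\begin{proof}
Write $\mu=n/p$ and again $Y=FX$. It suffices to bound the number of nonzero entries and to show that $\|F\|\lesssim1$, that $Y$ is regular, and that
\begin{equation}\label{eqgoal}
\|M_k\|\lesssim\mu,\qquad\|M_kE_{k-b}\|\lesssim\sqrt\mu,\qquad\|E_k^T(I-P_k)\|\lesssim\sqrt\mu
\end{equation}
for $k=b,2b,\dots,n$, the last bound only for $k<n$. Indeed we can then apply Theorem \ref{thdet}(i), Fact \ref{fatri} and (\ref{eqschur}).

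Fix $k$. Let $\Delta$ and $\Pi$ be the coordinate projectors in $\mathbb R^{n+p}$ onto the indices exceeding $k-p$ and not exceeding $k+p$, respectively. Consider the square linear system
$$K\begin{pmatrix}{\bf y}\\ {\bf x}\end{pmatrix}=\begin{pmatrix}{\bf z}\\ {\bf w}\end{pmatrix},\qquad
K=\begin{pmatrix}\Delta&Y_{n+p,k}\\ (Y_{n+p,k})^T\Pi&O\end{pmatrix}.$$
A null vector of $Y_0^T$ or of $Y_{k+p,k}$ extends to a null vector of $K$. If there are no such vectors, then the system has the unique solution
\begin{equation}\label{eqsol}
\begin{gathered}
{\bf x}=M_k{\bf z}-V(Z^TZ)^{-1}V^T{\bf w},\\
\Delta{\bf y}={\bf z}-Y_{n+p,k}{\bf x},\qquad
{\bf y}_0=(Y_0^+)^T({\bf w}-Y_1^T{\bf y}_1).
\end{gathered}
\end{equation}
Thus $Y$ is regular if and only if $K$ is nonsingular for every $k$. Setting ${\bf w}={\bf 0}$ shows that each of the three matrices in (\ref{eqgoal}) is a submatrix of $K^{-1}$.

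Fix one of these submatrices, and let $a\in\{\mu,\sqrt\mu\}$ be the bound claimed for it. Let $D_1$ and $D_2$ be diagonal matrices with the entry 1 at its row indices and column indices, respectively, and the entry $\mu^3$ elsewhere. Write $\widehat K=D_2KD_1$. The matrix $\widehat K^{-1}$ contains our submatrix unchanged, and its other three blocks have norms at most $\|K^{-1}\|/\mu^3$.

First suppose that $\sqrt n\,F$ is standard Gaussian. Apply Lemmas \ref{lepinv} and \ref{lemom}, Fact \ref{fachev} and Markov's inequality. With probability at least $1/2$, bounds (\ref{eqgoal}) hold for our $k$, and $\|Y\|\lesssim1$, $\|Y_0^+\|\lesssim\mu$, $\|Z^+\|\lesssim\sqrt\mu$. Then $\|K^{-1}\|\lesssim\mu^3$ by (\ref{eqsol}), and so $\smin(\widehat K)\ge c_1/a$ for an absolute constant $c_1>0$.

Next compare the sparse matrix $F$ with an independent Gaussian one. Their entries have the same means and covariances. Apply Theorem \ref{thuniv} to the symmetric matrix with zero diagonal blocks and the off-diagonal blocks $\widehat K$ and $\widehat K^T$. Its order is at most $6n$, and its eigenvalues are the singular values of $\widehat K$ and their negatives. The random part of $\widehat K$ has the form $T_1FT_2+T_3F^TT_4$ for fixed matrices $T_i$ of norms at most $\mu^3$. Take one summand for each entry of $F$. Since $\E FF^T=I$, $\E F^TF=(1+p/n)I$, and $\E({\bf u}^TF{\bf v})^2=1/n$ for unit vectors ${\bf u},{\bf v}$, the parameters of that theorem satisfy
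$$\sigma\lesssim\mu^6,\qquad\sigma_*\lesssim\mu^6/\sqrt n,\qquad\rho\lesssim\mu^6/\sqrt s.$$
Take $t=\log(24n^2/\delta)$. Except with probability $6ne^{-t}$, the two values of $\smin(\widehat K)$ differ by at most
$$C\mu^6\big(\sqrt{t/n}+s^{-1/6}t^{2/3}+t/\sqrt s\big)\le c_1/(2\mu),$$
provided that $C_0$ is large enough. The Gaussian event above has probability at least $1/2$ and is independent of the sparse matrix. So in the sparse case $\smin(\widehat K)<c_1/(2a)$ with probability at most $12ne^{-t}=\delta/(2n)$. Otherwise $K$ is nonsingular and our submatrix has norm at most $2a/c_1$.

The same comparison, with $F$ in place of $\widehat K$, gives $\|F\|\lesssim1$ except with probability $\delta/(2n)$. Altogether we have made at most $n$ comparisons. Finally, the number of nonzero entries of $F$ is binomial with mean at most $3sn/2$. By Chernoff's bound it exceeds $3sn$ with probability at most $e^{-sn/2}\le\delta/2$. \qed
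\end{proof}

\begin{corollary}\label{cocost}
Let $0<\epsilon<1$ and let $n$ be large enough in terms of $\epsilon$. Given any nonsingular $n\times n$ matrix $A$, padded as in Section \ref{sdet} if necessary, we can compute $Q$ and the triangular factors of $W=QFA$ so that with probability at least $1-\exp(-n^{1/5})$ we use at most $(\frac23+\epsilon)n^3$ flops and
$$\kappa(W_{m,m})\lesssim\kappa(A)/\epsilon,\qquad\|S_m(W)\|\lesssim\|A\|/\epsilon\qquad\mbox{for all }m.$$
\end{corollary}
\begin{proof}
Apply Theorem \ref{thsparse} with $\delta=\exp(-n^{1/5})$ and $p=\lceil c\,\epsilon n\rceil$, for a small absolute constant $c$. For fixed $\epsilon$ we can take $s=O(n^{4/5})$, and then the product $FA$ costs $o(n^3)$ flops. Algorithm \ref{alg} costs $\frac23n^3+O(pn^2)$ flops, also after padding. \qed
\end{proof}

\section{Lower bounds for multipliers that depend on the input}\label{slower}

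We show that a Haar matrix has a leading block with a large inverse, and that this fails so rarely that we can take a union bound over all multipliers of a limited complexity. The proof of independence in the next lemma extends the argument of \cite[Lemma 3.1]{U26} from square to rectangular blocks.

\begin{lemma}\label{lelow}
There are absolute constants $r_0,c>0$ with the following property. Let $\Omega$ be an $n\times n$ Haar matrix and $r$ an integer, $r_0\le r\le n/100$. Then with probability at least $1-2e^{-cnr}$ we have $\smin(\Omega_{k+r,k})\le88r/n$ for some $k$ with $1\le k\le n/2-r$.
\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian $n\times n$ matrix. For integers $a\in[n/4,n/2]$ and $d\in\{r,16r\}$, let ${\bf g}_{a,d}$ consist of the first $a-d$ entries of row $a+1$ of $G$, and write
$$B_{a,d}=\big((G_{a,a-d})^TG_{a,a-d}\big)^{-1},\qquad\xi_{a,d}={\bf g}_{a,d}^TB_{a,d}\,{\bf g}_{a,d}.$$
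As in the proof of Lemma \ref{lepinv}, $\xi_{a,d}$ is distributed as the ratio $\chi_{a-d}^2/\chi_{d+1}^2$ of independent variables.

For fixed $d$ the variables $\xi_{a,d}$ are independent. Indeed, $\xi_{a,d}/(1+\xi_{a,d})$ is the squared length of the projection of the last coordinate vector of $\mathbb R^{a+1}$ onto the range of $G_{a+1,a-d}$. Multiply the first $a+1$ rows of $G$ by an independent Haar matrix. This preserves the law of $G$ and the values $\xi_{a',d}$ for $a'>a$, while the conditional law of the new $\xi_{a,d}$ given $G$ does not depend on $G$. So each $\xi_{a,d}$ is independent of the family of the later ones.

By block inversion, the matrix $B_{a,r}-\diag(B_{a,16r},O)$ is positive semidefinite of rank $15r$, and its norm is at most $\|B_{a,r}\|$. Let $\zeta_a$ be the squared length of the projection of ${\bf g}_{a,r}$ onto its range. Then
\begin{equation}\label{eqxi}
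\xi_{a,r}-\xi_{a,16r}\le\zeta_a/\smin(G_{a,a-r})^2.
\end{equation}
The variable $\zeta_a$ depends only on the first $a+1$ rows of $G$ and has the law $\chi^2_{15r}$ given the first $a$ rows. So the variables $\zeta_a$ are independent too.

Consider three kinds of bad events,
$$\xi_{a,r}<\frac a{2r},\qquad\xi_{a,16r}>\frac a{4r},\qquad\zeta_a>30r.$$
The first requires $\chi^2_{a-r}<0.8a$ or $\chi^2_{r+1}>1.6r$, where $a-r\ge0.96a$. The second requires $\chi^2_{a-16r}>2a$ or $\chi^2_{16r+1}<8r$. So for large $r_0$ each bad event has probability at most $e^{-c'r}$, with an absolute $c'>0$.

There are at least $n/5$ values of $a$. By independence, the events of one kind occur for at least a third of these values with probability at most $2^ne^{-c'rn/15}$. This is at most $e^{-cnr}/3$ for $c=c'/30$ and large $r_0$. Thus with probability at least $1-e^{-cnr}$ some $a$ has no bad event. For that $a$, inequality (\ref{eqxi}) gives
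\begin{equation}\label{eqglow}
\smin(G_{a,a-r})\le\sqrt{120r^2/a}\le22r/\sqrt n.
\end{equation}

Let $G=\Omega T$ be the QR factorization with the diagonal of $T$ positive. Then $\Omega$ is a Haar matrix independent of $T$, and
$$\smin(G_{k+r,k})\ge\smin(\Omega_{k+r,k})\,\smin(T_{k,k}).$$
For $k\le n/2$ we have $\smin(T_{k,k})\ge\smin(G_{n,\lfloor n/2\rfloor})$. The latter value depends only on $T$, and for large $r_0$ it is at least $\sqrt n/4$ with probability at least $1/2$ (see Appendix \ref{achi}). If this event occurs and the claim of the lemma fails for $\Omega$, then (\ref{eqglow}) fails for every $a$. By independence, the claim fails with probability at most $2e^{-cnr}$. \qed
\end{proof}

\begin{theorem}\label{thlow}
Let $A$ be an $n\times n$ Haar matrix, $n\ge2$. Let $F$ and $H$ be fixed matrices of norms at most 1 and of sizes $n'\times n$ and $n\times n$, where $n\le n'\le2n$. Fix integers $w,D\ge0$. Then each of the following statements holds with probability at least $1-2e^{-n}$.

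(i) $N_-(QFAH)\gtrsim n/(w+1)$ for every $n\times n'$ matrix $Q$ of norm at most 1 whose $(i,j)$ entry vanishes for $j>i+w$.

(ii) $N_-(W)\gtrsim n^2/((D+n)\log n)$ for every matrix $W$ obtained from $FAH$ by at most $D$ plane rotations of rows or columns and any interchanges of rows or columns, followed by the deletion of the last $n'-n$ rows.
\end{theorem}
\begin{proof}
Let $F'$ and $H'$ be fixed $n\times n$ matrices of norms at most 1. Factor them as $F'=L'X_1$ and $H'=X_2R'$, with $L'$ lower triangular, $R'$ upper triangular, and $X_1,X_2$ orthogonal. Then $X_1AX_2$ is a Haar matrix and
$$(F'AH')_{k+r,k}=L'_{k+r,k+r}\,(X_1AX_2)_{k+r,k}\,R'_{k,k}.$$
By Lemma \ref{lelow}, for $r_0\le r\le n/100$ we have, except with probability $2e^{-cnr}$,
\begin{equation}\label{eqfixed}
\smin((F'AH')_{k+r,k})\le88r/n\quad\mbox{for some }k\le n/2-r.
\end{equation}
If the value of $r$ chosen below exceeds $n/100$, then the claim follows from the trivial bound $N_-\ge1$.

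(i) Take $r=\lceil\max\{w,r_0,1/c\}\rceil$, $F'=F_{n,n}$ and $H'=H$. For every admissible $Q$ we have $(QFAH)_{k,k}=Q_{k,k+r}(F'AH')_{k+r,k}$. Apply (\ref{eqfixed}).

(ii) We can assume that $1\le D\le n^2$. Moving an interchange past a plane rotation only changes the plane. So $W=F'AH'$, where $F'$ and $H'$ are each determined by one permutation and $D$ rotations, some possibly trivial. Round all angles to multiples of $1/(nD)$. This changes $W$ by at most $2/n$ in norm and leaves at most
$$(2n)!\,n!\,(28n^3D)^{2D}\le e^{\Lambda}$$
pairs $(F',H')$, where $\Lambda\lesssim(D+n)\log n$. Take $r=\lceil\max\{r_0,(\Lambda+n)/(cn)\}\rceil$. Then (\ref{eqfixed}) holds for all these pairs, except with probability $2e^{\Lambda-cnr}\le2e^{-n}$. Deleting $r$ rows of a $(k+r)\times k$ matrix cannot increase its smallest singular value. So every $W$ has a leading block with $\smin(W_{k,k})\le(88r+2)/n$. \qed
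\end{proof}

\begin{remark}\label{reopt}
The matrix $Q$, the rotations and the interchanges in Theorem \ref{thlow} may be chosen with full knowledge of $A$, $F$ and $H$. By conditioning, the theorem also covers random $F$ and $H$ independent of $A$. Algorithm \ref{alg}, with $F$ scaled to norm 1, satisfies the assumptions for $w=3p$ and $D=2pn$. So the order $n/p$ in Theorem \ref{thmain}(i) is optimal for this bandwidth, and optimal within a factor $O(\log n)$ for this number of rotations. The case $D=0$ covers partial, complete and all other pivoting, for which $N_-\gtrsim n/\log n$. Where $W$ is orthogonal and GENP runs to completion, Fact \ref{faorth} extends these lower bounds to the norms of the Schur complements.
\end{remark}

\section{Conclusions}\label{sconcl}

A random multiplier alone leaves GENP with polynomial growth and a heavy-tailed risk of a small pivot. We have shown that $p$ extra rows and $O(pn)$ local rotations reduce the loss of conditioning to order $n/p$, with a failure probability exponentially small in $p$. Already for $p$ of order $\log n$ this matches, up to a constant, the best that any pivoting can do on a typical orthogonal matrix. For $p$ proportional to $n$ the loss is bounded, and with a sparse multiplier the total cost stays close to that of GENP.

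We have not optimized the constants or tested the algorithm numerically. In particular, the exponent 42 makes Theorem \ref{thsparse} an asymptotic result. It would be useful to obtain the order $n/p$ with fast multipliers for small $p$, and to decide whether the logarithm in Theorem \ref{thlow}(ii) is needed.

\bigskip

{\bf {\LARGE {Appendix}}}
\appendix

\section{Standard estimates for Gaussian vectors and matrices}\label{achi}

We have $\E\chi_d^x=2^{x/2}\Gamma((d+x)/2)/\Gamma(d/2)$ for $x>-d$, where $\Gamma(\cdot)$ is the Gamma function. By Stirling's formula, for $q\ge2$ the value $(\E\chi_d^q)^{1/q}$ is within constant factors of $\sqrt{d+q}$, and $(\E\chi_d^{-q})^{1/q}\lesssim1/\sqrt d$ if $q\le d/2$. For $0<\theta\le1$,
$${\rm Probability}\{|\chi_d^2-d|>\theta d\}\le2\exp(-\theta^2d/8).$$
A standard Gaussian $n\times k$ matrix $G$ with $k\le n$ satisfies
$${\rm Probability}\{\smin(G)<\sqrt n-\sqrt k-t\}\le\exp(-t^2/2)$$
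for $t\ge0$ \cite[Theorem II.13]{DS01}.

\section{Universality of the spectrum}

\begin{theorem}\label{thuniv} (Spectrum universality \cite{BH24}.)
Let $\Xi=\Xi_0+\sum_i\Xi_i$, where $\Xi_0$ is a fixed symmetric $d\times d$ matrix and the $\Xi_i$ are finitely many independent symmetric random matrices with mean zero and $\|\Xi_i\|\le\rho$ almost surely. Write
$$\sigma^2=\|\E(\Xi-\Xi_0)^2\|,\qquad\sigma_*^2=\sup_{\|{\bf u}\|=\|{\bf v}\|=1}\E|{\bf u}^*(\Xi-\Xi_0){\bf v}|^2.$$
Let $\Xi'$ be an independent symmetric matrix whose entries are jointly Gaussian with the same means and covariances as those of $\Xi$. Then for $t\ge0$, with probability at least $1-de^{-t}$, the Hausdorff distance between the spectra of $\Xi$ and $\Xi'$ is at most
$$C\big(\sigma_*t^{1/2}+\rho^{1/3}\sigma^{2/3}t^{2/3}+\rho t\big),$$
where $C$ is an absolute constant.
\end{theorem}

\end{document}
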